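# Control as Inference with General Divergences: Completeness of Risk-Sensitive Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito and Kashima proved that control as inference with a Rényi divergence of order $1+\eta>0$ is solved by a Markov policy $\pi^\eta$ obtained from a risk-sensitive soft Bellman equation. This paper extends their theorem beyond Rényi divergences and proves its converse. We consider any divergence that satisfies the data processing inequality and is continuous under the addition of rare events. For finite problems, we prove that Markov policies always reach the optimal value if and only if the policies $\pi^\eta$, $\eta\in\mathbb R$, alone do so. Hence the risk-sensitive soft Bellman equation, together with a search over one scalar, solves every such inference scheme that needs no memory. Moreover, the Markov policy can be chosen independently of the initial distribution if and only if the divergence is a nondecreasing function of one Rényi divergence of real order. We assume no additivity, convexity, smoothness or integral form.

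## 1 Introduction

Stochastic optimal control is tractable largely because an optimal controller can forget the past. Control as inference (CaI) replaces the cost functional by a divergence between the controlled trajectory distribution and a posterior distribution [1]. A divergence is a nonlinear function of the whole trajectory distribution, so its minimizer need not be Markov.

For the Kullback–Leibler (KL) divergence the minimizer is Markov, and it is the maximum entropy policy. Ito and Kashima [2, Theorems 2 and 3] extended this to the Rényi divergence of order $1+\eta$, $\eta>-1$. Their risk-sensitive CaI (RCaI) is a regularized control problem with exponential utility, and its solution $\pi^\eta$ is computed by a soft Bellman equation.

Variational inference uses many other divergences. This leads to the question studied here: can another divergence produce a new kind of Markov controller?

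**Contributions.** We show that, for finite problems, it cannot.

1. We extend the optimality of $\pi^\eta$ to every real $\eta$ and to history-dependent competitors, with an exact formula for the optimality gap (Theorem 1). For an arbitrary divergence, one scalar of memory suffices (Proposition 2).
2. Our main result is that RCaI is complete. Markov policies suffice for a divergence if and only if the family $\{\pi^\eta\}_{\eta\in\mathbb R}$ suffices (Theorem 4). The statement is false for the range $\eta>-1$ treated in [2].
3. We prove the converse of the theorem of [2]. Only nondecreasing functions of a Rényi divergence admit optimal Markov policies that do not depend on the initial distribution (Theorem 5).
4. We show by examples that the three classes in the following table are distinct (Section 4).

| Class of divergences | Sufficient policies | Example |
|---|---|---|
| All | Feedback from the state and one scalar | Total variation |
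| Markov policies suffice | $\pi^\eta$, with $\eta$ depending on the problem | Chernoff information |
| One Markov policy serves all initial distributions | $\pi^\eta$, with $\eta$ fixed | Rényi divergence |

**Related work.** Both directions of the KL divergence were studied for probabilistic control in [3], and several KL-regularized formulations were unified in [4]. A Rényi control cost appears in [5]. Kataoka, Teranishi and Fujisaki [6] recently obtained a continuous-time counterpart of the equivalence in [2] for positive orders. These works start from a given divergence and derive the controller.

Rényi divergences have been singled out by axioms on independent systems [7]. In particular, Mu, Pomatto, Strack and Tamuz [8] proved that additive divergences satisfying data processing and a boundedness condition are mixtures of Rényi divergences. We impose no axiom on independent systems.

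For risk measures, the special role of exponential utility in dynamic programming is known [9, 10]. For random transition kernels, Benyamine et al. characterized the risk measures that admit dynamic programming [11] or stationary policies optimal for every initial distribution [12]. Theorem 5 is an analogue of these results for divergences. The hypothesis of Theorem 4 is weaker, since it requires no recursion and lets the Markov policy depend on the entire problem. Searching over exponential-utility policies is exact for the entropic value-at-risk [13] and has been used as an approximation for other criteria [14]. To our knowledge, no earlier result derives the exactness of such a search from the sufficiency of Markov policies alone.

Our proofs adapt three known ideas. Proposition 2 uses state augmentation by the accumulated cost [15]. The last step of Lemma 3 is the small-risk expansion of Pratt [16]. Replacing a nonlinear criterion locally by an expected utility goes back to Machina [17], whose differentiability assumption we avoid by a separation argument.

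**Notation.** We write $x_{k:s}=(x_k,\dots,x_s)$ and $z_+=\max\{z,0\}$. Integrals over finite sets are sums. For convex $f:(0,\infty)\to\mathbb R$, let $D_f(P\|Q):=\int Qf(P/Q)$ and $f(0):=\lim_{l\searrow0}f(l)\in(-\infty,\infty]$. Following [18], the Rényi divergence of order $\alpha\in\mathbb R\setminus\{0,1\}$ is normalized as

$$R_\alpha(P\|Q):=\frac1{\alpha(\alpha-1)}\log\int P^\alpha Q^{1-\alpha},$$

with $R_1(P\|Q):=\mathrm{KL}(P\|Q)$ and $R_0(P\|Q):=\mathrm{KL}(Q\|P)$. For $\alpha>0$, the divergence used in [2] is $\alpha R_\alpha$.

Define $f_\alpha$ by $f_\alpha''(l)=l^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$. Then $D_{f_\alpha}=(e^{\alpha(\alpha-1)R_\alpha}-1)/(\alpha(\alpha-1))$ for $\alpha\notin\{0,1\}$, and $D_{f_\alpha}=R_\alpha$ otherwise. Thus $D_{f_\alpha}$ is a strictly increasing function of $R_\alpha$. Also, $R_\alpha\ge0$, with equality only for $P=Q$.

## 2 Brief review of risk-sensitive control as inference

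Fix a horizon $T$ and a control set $\mathbb U$. A *model* consists of a state set $\mathbb X$, transition densities $p_t(x'|x,u)$, and real-valued costs $c_t(x,u)$ and $c_T(x)$. The sets are finite or are Borel subsets of Euclidean spaces. A *problem* is a model with an initial density $p(x_0)$.

A trajectory $\tau=(x_{0:T},u_{0:T-1})$ is *feasible* if $p(x_0)\prod_tp_t(x_{t+1}|x_t,u_t)>0$. All trajectory distributions are restricted to feasible trajectories. With a uniform control prior, the posterior of CaI is

$$q(\tau)=\frac1Z\,p(x_0)\prod_{t=0}^{T-1}p_t(x_{t+1}|x_t,u_t)\,\exp\Big(-c_T(x_T)-\sum_{t=0}^{T-1}c_t(x_t,u_t)\Big),$$

where $Z$ is the normalizing constant. Adding constants to the costs does not change $q$, so we do not require them to be nonnegative.

A *policy* $\pi$ assigns a strictly positive density $\pi_t(\cdot|h_t)$ to each history $h_t=(x_{0:t},u_{0:t-1})$. It is *Markov* if $\pi_t$ depends on $h_t$ only through $x_t$. Its trajectory density is $p^\pi(\tau)=p(x_0)\prod_tp_t(x_{t+1}|x_t,u_t)\pi_t(u_t|h_t)$, and

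$$\frac{p^\pi(\tau)}{q(\tau)}=Ze^{\Phi(\tau)},\qquad \Phi(\tau):=c_T(x_T)+\sum_{t=0}^{T-1}\big(c_t(x_t,u_t)+\log\pi_t(u_t|h_t)\big).\tag{1}$$

For $\eta\in\mathbb R$, the soft Bellman equation is $V_T=c_T$ and

$$\mathcal Q_t(x,u)=c_t(x,u)+\frac1\eta\log\mathbb E_{p_t(x'|x,u)}\big[e^{\eta V_{t+1}(x')}\big],\qquad V_t(x)=-\log\int_{\mathbb U}e^{-\mathcal Q_t(x,u)}\,du.\tag{2}$$

For $\eta=0$, the second term of $\mathcal Q_t$ is read as $\mathbb E[V_{t+1}]$. The *RCaI policy* is

$$\pi_t^\eta(u|x):=\exp\big(V_t(x)-\mathcal Q_t(x,u)\big).$$

It is Markov and does not depend on $p(x_0)$. For $\eta>-1$, $\eta\ne0$, it is proved in [2] that minimizing $R_{1+\eta}(p^\pi\|q)$ over Markov policies is equivalent to minimizing $\eta^{-1}\log\mathbb E_{p^\pi}[e^{\eta\Phi}]$, and that $\pi^\eta$ is the solution.

## 3 Control as inference with general divergences

In this section, we first treat Rényi divergences of all real orders. We then show that their optimal policies account for every divergence for which Markov policies suffice.

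### 3.1 Rényi divergence of any real order

Let $\alpha=1+\eta$ and $\Lambda:=\mathbb E_{p(x_0)}[e^{\eta V_0(x_0)}]$. As is customary in risk-sensitive control, tilt the system exponentially:

$$\tilde p(x_0):=\frac{p(x_0)e^{\eta V_0(x_0)}}{\Lambda},\qquad \tilde p_t(x'|x,u):=p_t(x'|x,u)\,e^{\eta(V_{t+1}(x')+c_t(x,u)-\mathcal Q_t(x,u))}.$$

By (2), these are probability densities. Let $\tilde p^\pi$ be the trajectory density of the tilted system under $\pi$. Since $(\pi_t^\eta)^{1-\alpha}=e^{\eta(\mathcal Q_t-V_t)}$, the Q-functions cancel and the value functions telescope in the product $(\tilde p^\pi)^\alpha(\tilde p^{\pi^\eta})^{1-\alpha}$. This gives

$$(p^\pi)^\alpha q^{1-\alpha}=Z^\eta\Lambda\,(\tilde p^\pi)^\alpha(\tilde p^{\pi^\eta})^{1-\alpha}.$$

Integrating and taking logarithms proves the next result for $\eta\notin\{-1,0\}$. The two remaining values are treated in Appendix A.

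**Theorem 1.** *Let $\eta\in\mathbb R$, and assume that $Z$, $\Lambda$, $V_t$ and $\mathcal Q_t$ are finite. If $\eta\in\{-1,0\}$, assume also that the costs are bounded and $\mathbb U$ has finite measure. Then every policy satisfies*

$$R_{1+\eta}(p^\pi\|q)=R_{1+\eta}(p^{\pi^\eta}\|q)+R_{1+\eta}(\tilde p^\pi\|\tilde p^{\pi^\eta}).\tag{3}$$

*In particular, $\pi^\eta$ minimizes $R_{1+\eta}(p^\pi\|q)$ over all history-dependent policies, and the optimal trajectory distribution is unique.* ◇

### 3.2 General divergences and the memory they require

From now on, $T\ge2$ and a finite set $\mathbb U$ with $|\mathbb U|\ge2$ are fixed. All models have this horizon, this control set, and an arbitrary finite state set. The assumptions of Theorem 1 then hold automatically.

A *divergence* is a real-valued function $D(P\|Q)$ of pairs of strictly positive probability vectors on a common finite set, with the following two properties.

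- **(D1) Data processing.** $D(PK\|QK)\le D(P\|Q)$ for every stochastic matrix $K$ without zero columns.
- **(D2) Continuity under rare events.** For any pairs $(P,Q)$ and $(P',Q')$, with $\oplus$ denoting concatenation,
$$\lim_{\varepsilon\searrow0}D\big((1-\varepsilon)P\oplus\varepsilon P'\,\big\|\,(1-\varepsilon)Q\oplus\varepsilon Q'\big)=D(P\|Q).$$

Examples are all $f$-divergences, all $R_\alpha$, and all continuous nondecreasing functions of finitely many of them.

The optimal value of a problem $M$ is $v_D(M):=\inf_\pi D(p^\pi\|q)$, where $\pi$ ranges over all history-dependent policies. We write $v_f$ for $v_{D_f}$. A class of policies *suffices* for $D$ on $M$ if the infimum over that class equals $v_D(M)$. The next result is proved in Appendix C.

**Proposition 2.** *For every divergence and every problem, it suffices to use policies for which $\pi_t$ depends only on $x_t$ and $y_t:=\sum_{s<t}\big(c_s(x_s,u_s)+\log\pi_s(u_s|h_s)\big)$.* ◇

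### 3.3 Completeness of RCaI

We now ask when $y_t$ can be dropped. We use a family of problems in which several pasts lead to the same decision.

A *fork problem* is specified by positive probability vectors $(a_1,\dots,a_n)$ and $(w_\circ,w_+,w_-)$, and by numbers $r_i>0$ with $\sum_ia_ir_i=1$.

- The initial state is $i$ with probability $a_ir_i$. It has cost $c_0(i,u)=\log r_i$ and leads to a common state $x_1=*$.
- At $*$, a distinguished control $u^\circ$ leads to the state $\circ$. Every other control leads to $+$ or $-$ with probability $1/2$ each. These three states are absorbing.
- The terminal costs are $c_T(\circ)=-\log w_\circ$ and $c_T(\pm)=-\log\frac{2w_\pm}{|\mathbb U|-1}$. All other costs vanish.

Let $\theta_i$ be the probability of $u_1\neq u^\circ$ given $x_0=i$. The marginals of $(x_0,x_T)$ are

$$a_ir_i\,(1-\theta_i,\ \theta_i/2,\ \theta_i/2)\ \text{ under }p^\pi,\qquad a_i\,(w_\circ,w_+,w_-)\ \text{ under }q.\tag{4}$$

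Hence data processing gives

$$D_f(p^\pi\|q)\ge\sum_ia_iF_f(r_i,\theta_i),\qquad F_f(r,\theta):=w_\circ f\Big(\frac{r(1-\theta)}{w_\circ}\Big)+\sum_\pm w_\pm f\Big(\frac{r\theta}{2w_\pm}\Big).\tag{5}$$

For any $\theta_1,\dots,\theta_n\in(0,1)$, equality is attained by the policy that is uniform at $t\ne1$ and splits $\theta_i$ evenly at $t=1$. Indeed, $p^\pi/q$ is then a function of $(x_0,x_T)$. For a Markov policy, all $\theta_i$ coincide. For $\pi^\eta$, equation (2) gives their common value $\theta$ through

$$\frac{\theta}{1-\theta}=\frac2{w_\circ}\Big(\frac{w_+^{-\eta}+w_-^{-\eta}}2\Big)^{-1/\eta},\tag{6}$$

with the geometric mean at $\eta=0$. If $w_+\ne w_-$, this is continuous and strictly decreasing in $\eta$.

The *test problems* are the following countably many fork problems. There is one for each integer $m\ge1$ and each finite set $\{r_i\}$ of positive rationals containing $1/2$ and $2$. It has

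$$w_\circ=\frac12,\qquad w_\pm=\frac{e^{\mp1/m}}{4\cosh(1/m)},\tag{7}$$

and any fixed admissible weights $(a_i)$. These problems detect every $f$-divergence that is not of Rényi type, as we prove in Appendix D.

**Lemma 3.** *Let $f:(0,\infty)\to\mathbb R$ be convex and not affine. If Markov policies suffice for $D_f$ on every test problem, then $f-af_\alpha$ is affine for some $a>0$ and $\alpha\in\mathbb R$.* ◇

For example, the total variation, Jensen–Shannon and Jeffreys divergences all require memory.

A general divergence has neither an integrand $f$ nor a gradient, so Lemma 3 does not apply directly. We sketch how to proceed and give the details in Appendices E and F. Attach the test problems to a given problem as rare events. Then mix in an uncontrolled problem until the optimal value is about to cross a prescribed level. A separation argument shows that any policy staying below this level nearly minimizes some $f$-divergence, with the same $f$ on every component. If the policy is Markov, the test problems force $f$ toward a multiple of some $f_{1+\eta}$. The policy must then be close to $\pi^\eta$ on the original problem. This leads to the main result.

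**Theorem 4 (Completeness).** *For any divergence $D$, the following are equivalent.*

*(a) Markov policies suffice for $D$ on every problem.*

*(b) Every problem satisfies*
$$\inf_\pi D(p^\pi\|q)=\inf_{\eta\in\mathbb R}D(p^{\pi^\eta}\|q).$$ ◇

No open interval can be removed from the range of $\eta$. To see this, take $\eta_0$ in the interval, $D=R_{1+\eta_0}$, and a test problem. By (6), the remaining distributions $p^{\pi^\eta}$ stay away from $p^{\pi^{\eta_0}}$. By (3), their optimality gaps stay away from zero. In particular, the policies with $\eta<-1$ are needed.

### 3.4 Characterization of Rényi divergence

In Theorem 4, the best $\eta$ may depend on the initial distribution, whereas a backward recursion with a fixed parameter does not. Even an approximate form of this independence determines the divergence. The proof is given in Appendix G.

**Theorem 5.** *For any divergence $D$, the following are equivalent.*

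*(a) For every model, every finite set of initial distributions and every $\varepsilon>0$, a single Markov policy is within $\varepsilon$ of the optimal value for all these initial distributions.*

*(b) There is $\eta\in\mathbb R$ such that $\pi^\eta$ is optimal for every problem.*

*(c) $D=\psi\circ R_\alpha$ for some $\alpha\in\mathbb R$ and some nondecreasing function $\psi$.* ◇

## 4 Examples

**Total variation.** Let $D(P\|Q)=\sum(P-Q)_+$. Take the fork problem with $a=(1/2,1/2)$, $r=(3/4,5/4)$ and $w=(1/2,3/8,1/8)$. By (4), the choice $(\theta_1,\theta_2)=(1/3,3/5)$ has value $1/8$. This is optimal, because the marginals of $x_0$ are already at distance $1/8$.

For $\theta_1=\theta_2=\theta$, the distance between the marginals (4) is convex in $\theta$. It equals $(2-\theta)/8$ on $[1/3,3/5]$ and $(13\theta-5)/16$ on $[3/5,1]$. The best Markov value is therefore $7/40$, which is 40% above the optimum. By (6), the values $1/3$ and $3/5$ correspond to $\eta\to\infty$ and $\eta\to-\infty$. Thus the optimal controller is extremely risk-averse after one past and extremely risk-seeking after the other.

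**Chernoff information.** Let $\mathrm{Ch}(P\|Q):=-\log\min_{\beta\in[0,1]}\sum P^\beta Q^{1-\beta}$. The next result, proved in Appendix H, shows that Theorem 4 covers strictly more divergences than Theorem 5.

**Proposition 6.** *The function $\mathrm{Ch}$ is a divergence. For every problem, it is minimized by some $\pi^\eta$ with $\eta\in[-1,0]$. It is not a nondecreasing function of any $R_\alpha$.* ◇

## 5 Conclusions

We showed that the risk-sensitive soft Bellman equation, extended to all real $\eta$, solves CaI for every divergence for which Markov policies suffice. If the policy must also be independent of the initial distribution, only the Rényi divergences remain, up to monotone transformations.

Theorems 4 and 5 have two limitations. They concern finite state and control sets, although Theorem 1 covers continuous ones. They also use (D2), which excludes worst-case criteria such as the Rényi divergence of order $\infty$. We do not know whether (D2) can be replaced by lower semicontinuity once the limiting policies $\pi^{\pm\infty}$ are included.

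## A Proof of Theorem 1 for $\eta\in\{-1,0\}$

Under the additional assumptions, $V_t$, $\mathcal Q_t$ and $\log(p^{\pi^\eta}/q)$ are bounded.

Let $\eta=0$, so that $\tilde p^\pi=p^\pi$. By (1),

$$\log\frac{p^{\pi^0}}q=\log Z+V_0(x_0)+\sum_{t=0}^{T-1}\big(c_t(x_t,u_t)+V_{t+1}(x_{t+1})-\mathcal Q_t(x_t,u_t)\big).$$

Under any policy, each summand has conditional mean zero given $(h_t,u_t)$. Thus $\mathbb E_{p^\pi}[\log(p^{\pi^0}/q)]$ does not depend on $\pi$ and equals $\mathrm{KL}(p^{\pi^0}\|q)$. Adding $\mathrm{KL}(p^\pi\|p^{\pi^0})$ gives (3).

Let $\eta=-1$. Telescoping gives $\tilde p^{\pi^\eta}=q$. Since $p^{\pi^\eta}/p^\pi=\tilde p^{\pi^\eta}/\tilde p^\pi$, we obtain

$$\mathrm{KL}(q\|p^\pi)=\mathrm{KL}(q\|p^{\pi^\eta})+\mathrm{KL}(\tilde p^{\pi^\eta}\|\tilde p^\pi),$$

which is (3). The same equality of ratios gives the uniqueness statement for every $\eta$. ∎

## B Ratio laws and auxiliary problems

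**Ratio laws.** A *ratio law* is a finitely supported probability measure on $(0,\infty)$ with mean $1$. The ratio law of a pair $(P,Q)$ is the law of $P/Q$ under $Q$. Write $\mu(f):=\int f\,d\mu$ and $C_\mu(k):=\int(l-k)_+\,\mu(dl)$ for $k\ge0$. Then

$$(1-k)_+\le C_\mu(k)\le1.\tag{8}$$

Write $\mu\preceq\nu$ if $\mu(f)\le\nu(f)$ for all convex $f$. This is equivalent to $C_\mu\le C_\nu$. In particular, $\delta_1\preceq\mu$ for every $\mu$.

Blackwell's theorem [19] states that a stochastic matrix maps a pair with ratio law $\nu$ to a given pair with ratio law $\mu$ if and only if $\mu\preceq\nu$. Hence a divergence depends only on the ratio law, and (D1), (D2) become

$$\mu\preceq\nu\ \Rightarrow\ D(\mu)\le D(\nu),\qquad \lim_{\varepsilon\searrow0}D\big((1-\varepsilon)\mu+\varepsilon\nu\big)=D(\mu).$$

For $b>1$, let $\omega_b:=\frac b{1+b}\delta_{1/b}+\frac1{1+b}\delta_b$. A convex function lies below its chord, so every ratio law $\mu$ on $[1/b,b]$ satisfies $\mu\preceq\omega_b$. Also,

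$$C_{\omega_b}(k)=1-\frac{1+k}{1+b},\qquad k\in[1/b,b].\tag{9}$$

For a problem $M$, write $p_M^\pi$ and $q_M$ for its trajectory distributions and $\mu_M^\pi$ for their ratio law.

**The trajectory polytope.** Let $\mathcal K_M$ be the set of probability vectors $P$ on the feasible trajectories whose marginals satisfy

$$P(x_0)=p(x_0),\qquad P(h_t,u_t,x_{t+1})=P(h_t,u_t)\,p_t(x_{t+1}|x_t,u_t).\tag{10}$$

It is compact and convex. Its strictly positive elements are exactly the distributions $p_M^\pi$, as one sees by setting $\pi_t(u_t|h_t)=P(u_t|h_t)$.

**Uncontrolled problems.** For a ratio law $\nu$, define a problem $\langle\nu\rangle$ as follows. The states are the atoms $l$ of $\nu$, with initial probabilities $l\,\nu(\{l\})$. The state never changes, and the only cost is $c_T(l)=\log l$. The posterior of $x_0$ is $\nu$. Marginalizing to $x_0$ gives $\mu_{\langle\nu\rangle}^\pi\succeq\nu$, with equality for the uniform policy. Therefore $v_D(\langle\nu\rangle)=D(\nu)$ for every divergence.

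**Mixtures.** Given problems $M_j$, shift each terminal cost by a constant so that $Z=1$. This changes neither the posteriors nor the RCaI policies. For a probability vector $(\lambda_j)$, let $\bigoplus_j\lambda_jM_j$ be the disjoint union of the models, started in $M_j$ with probability $\lambda_j$.

A policy for the mixture amounts to a policy for each component. Markov policies restrict to Markov policies, and $\pi^\eta$ restricts to $\pi^\eta$. Both trajectory distributions give mass $\lambda_j$ to $M_j$, so

$$\mu^\pi_{\bigoplus_j\lambda_jM_j}=\sum_j\lambda_j\mu_{M_j}^\pi,\qquad v_f\Big(\bigoplus_j\lambda_jM_j\Big)=\sum_j\lambda_jv_f(M_j).\tag{11}$$

## C Proof of Proposition 2

We modify a given policy successively for $t=0,\dots,T-1$. At stage $t$, let $\pi$ be the current policy. Write $\tau=(h,z)$ with $h=h_t$, and partition the feasible histories into classes according to $(x_t,y_t)$.

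The conditional distribution $q(z|h)$ depends on $h$ only through $x_t$. The ratio $p^\pi(h)/q(h)$ is $e^{y_t}$ times a function of $x_t$, so it is constant on each class.

Let $K$ keep $z$ and redraw $h$ from $q(\cdot|E)$, where $E$ is the class of $h$. Then $qK=q$, and for $h'\in E$,

$$(p^\pi K)(h',z)=p^\pi(h')\sum_{h\in E}q(h|E)\,p^\pi(z|h).$$

This vector is strictly positive and satisfies (10), so it is induced by a policy. By (D1), its divergence from $q$ is no larger than that of $p^\pi$. The decisions before time $t$ are unchanged, and the decision at time $t$ depends only on the class. Later stages change neither this decision nor $y_0,\dots,y_t$. After the last stage, the policy has the required form. ∎

## D Proof of Lemma 3

**Step 1: a common minimizer.** Fix $m$ and the weights (7). The function $F_f(r,\cdot):[0,1]\to(-\infty,\infty]$ is convex and continuous, and it is finite on $(0,1)$. Its set of minimizers is therefore nonempty and compact. By (5) and the hypothesis, every test problem satisfies

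$$\min_\theta\sum_ia_iF_f(r_i,\theta)=\sum_ia_i\min_\theta F_f(r_i,\theta).$$

Thus any finitely many of the functions $F_f(r,\cdot)$ with rational $r$ have a common minimizer. By compactness, some $\vartheta_m\in[0,1]$ minimizes all of them. By continuity in $r$, it minimizes $F_f(r,\cdot)$ for every $r>0$.

**Step 2: smoothing.** Let $\chi$ be a smooth probability density with compact support in $(0,\infty)$ and $\chi(1)>0$. Put $g(l):=\int f(r'l)\chi(r')\,dr'$. This function is smooth and convex. It is not affine, because a strict midpoint inequality for $f$ persists for $f(r'\,\cdot)$ when $r'$ is near $1$.

Since $F_g(r,\theta)=\int F_f(rr',\theta)\chi(r')\,dr'$, the point $\vartheta_m$ also minimizes every $F_g(r,\cdot)$. For $\theta\in(0,1)$,

$$\frac1r\,\partial_\theta F_g(r,\theta)=\frac12\sum_\pm g'\big(2r\theta\cosh(1/m)\,e^{\pm1/m}\big)-g'\big(2r(1-\theta)\big).\tag{12}$$

Suppose that $\vartheta_m=0$. By convexity, (12) is then nonnegative for all $r$ and $\theta$. Taking $\theta$ small gives a constant $\zeta\in(0,1)$ with $g'(\zeta l)\ge g'(l)$ for all $l>0$. As $g'$ is nondecreasing, it must be constant, a contradiction. If $\vartheta_m=1$, then (12) is nonpositive, and taking $\theta$ near $1$ gives the same contradiction. Hence $\vartheta_m\in(0,1)$, and (12) vanishes at $\vartheta_m$ for every $r$.

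**Step 3: a differential equation.** Put

$$\varphi(s):=g'(e^s),\qquad \xi_m:=\log\frac{1-\vartheta_m}{\vartheta_m\cosh(1/m)}.$$

Step 2 gives

$$2\varphi(s+\xi_m)=\varphi(s+1/m)+\varphi(s-1/m),\qquad s\in\mathbb R.\tag{13}$$

Choose $s_0$ with $\varphi'(s_0)>0$. As $m\to\infty$,

$$\varphi(s_0+\xi_m)=\varphi(s_0)+\frac{\varphi''(s_0)}{2m^2}+o(m^{-2}).$$

Since $\varphi$ is nondecreasing and $\varphi'(s_0)>0$, it follows that $\xi_m\to0$, and then that $2m^2\xi_m\to\eta:=\varphi''(s_0)/\varphi'(s_0)$. The numbers $\xi_m$ do not depend on $\chi$, so neither does $\eta$.

Expanding (13) at an arbitrary $s$ yields $\varphi''=\eta\varphi'$. Thus $g''(l)$ is a multiple of $l^{\eta-1}$, and $g$ lies in the span of $1$, $l$ and $f_{1+\eta}$. As the support of $\chi$ shrinks to $\{1\}$, $g$ converges pointwise to $f$. A finite-dimensional space of functions is closed under pointwise limits, so $f$ lies in the same span. The coefficient of $f_{1+\eta}$ is positive because $f$ is convex and not affine. ∎

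## E Reduction to $f$-divergences

Let $\mathcal F$ be the set of convex functions $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$.

**Lemma 7.** *Let $M$ be a problem and $\nu$ a ratio law. If no policy satisfies $\mu_M^\pi\preceq\nu$, then $\nu(f)<v_f(M)$ for some $f\in\mathcal F$.* ◇

*Proof.* For $P\in\mathcal K_M$ and $k\ge0$, put

$$\Delta_k(P):=\sum_\tau\big(P(\tau)-kq_M(\tau)\big)_+-C_\nu(k).$$

Suppose that some $P$ has $\Delta_k(P)\le0$ for all $k$. At the smallest atom $k_0$ of $\nu$ we have $C_\nu(k_0)=1-k_0$, so $\Delta_{k_0}(P)=\sum_\tau(k_0q_M(\tau)-P(\tau))_+$. Hence $P\ge k_0q_M>0$. Then $P=p_M^\pi$ for a policy with $\mu_M^\pi\preceq\nu$, contrary to the hypothesis.

The open sets $\{\Delta_k>0\}$ therefore cover $\mathcal K_M$. Choose a finite subcover indexed by $k_1,\dots,k_n$. Then $\min_P\max_j\Delta_{k_j}(P)>0$.

The function $\sum_j\lambda_j\Delta_{k_j}(P)$ is continuous, convex in $P\in\mathcal K_M$, and linear in the probability vector $\lambda$. Both domains are compact and convex, so the minimum and maximum can be interchanged [20]. Thus some $\lambda$ satisfies $\min_P\sum_j\lambda_j\Delta_{k_j}(P)>0$.

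The function $f(l)=\sum_j\lambda_j(l-k_j)_+$ now satisfies $\nu(f)<v_f(M)$. Subtracting a supporting line at $l=1$ puts $f$ in $\mathcal F$ and changes both sides by the same constant. ∎

Let $N_1,N_2,\dots$ enumerate the test problems together with the problems $\langle\omega_b\rangle$, $b=2,3,\dots$. The next lemma is the core of both main proofs.

**Lemma 8.** *Let $D$ be a divergence, $M$ a problem and $\nu$ a ratio law, with $v_D(M)<d<D(\nu)$. Let $0<\rho<1$. Then there are mixtures $A_n$ of $M,\langle\nu\rangle,N_1,\dots,N_n$, for $n\ge1$, with the following properties.*

*(i) $v_D(A_n)<d$, and $N_1,\dots,N_n$ have total weight at most $1-\rho$ in $A_n$.*

*(ii) Let $\sigma_n$ be any Markov policies with $D(\mu_{A_n}^{\sigma_n})<d$. Then every subsequence has a further subsequence along which, for some $\eta\in\mathbb R$,*

$$p_X^{\sigma_n}\to p_X^{\pi^\eta}\quad\text{for every }X\in\{M,N_1,N_2,\dots\}.\tag{14}$$

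*Moreover, this $\eta$ satisfies*

$$\rho\,v_{f_{1+\eta}}(M)\le\nu(f_{1+\eta}).\tag{15}$$ ◇

*Proof.* **Step 1: attaching the problems $N_j$.** Put $B_0:=M$ and $B_n:=(1-\kappa_n)B_{n-1}\oplus\kappa_nN_n$. We choose $0<\kappa_n\le2^{-n}(1-\rho)$ inductively so that $v_D(B_n)<d$. This is possible by (D2), applied to a policy for $B_{n-1}$ with value below $d$ and any policy for $N_n$.

Since $\prod_j(1-\kappa_j)\ge\rho$, the weight of $M$ in $B_n$ is at least $\rho$. For $j\le n$, the weight of $N_j$ is at least $\rho\kappa_j$. These bounds do not depend on $n$.

**Step 2: locating the crossing.** Fix $n$, and put $A(\lambda):=\lambda B_n\oplus(1-\lambda)\langle\nu\rangle$. Then $v_D(A(1))<d$. Every ratio law of $A(\lambda)$ dominates $\lambda\delta_1+(1-\lambda)\nu$. By (D1) and (D2), $v_D(A(\lambda))>d$ for all small $\lambda>0$. Hence some $\lambda\in\{(\frac n{n+1})^k:k=0,1,\dots\}$ satisfies

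$$v_D(A(\lambda))<d\le v_D(A(\lambda')),\qquad\lambda':=\frac n{n+1}\lambda.$$

Set $A_n:=A(\lambda)$. This proves (i).

**Step 3: separation.** Let $\sigma_n$ be as in (ii). By (D1), no policy for $A(\lambda')$ has a ratio law $\preceq\mu_{A_n}^{\sigma_n}$. Lemma 7 and (11) give $g_n\in\mathcal F$ with

$$\lambda\,\mu_{B_n}^{\sigma_n}(g_n)+(1-\lambda)\,\nu(g_n)<\lambda'\,v_{g_n}(B_n)+(1-\lambda')\,\nu(g_n).$$

Rearranging and dividing by $\lambda$, we get

$$0\le\mu_{B_n}^{\sigma_n}(g_n)-v_{g_n}(B_n)<\frac{\nu(g_n)-v_{g_n}(B_n)}{n+1}.$$

In particular, $\nu(g_n)>v_{g_n}(B_n)\ge0$. Rescale $g_n$ so that $\nu(g_n)=1$. Then

$$v_{g_n}(B_n)<1,\qquad\mu_{B_n}^{\sigma_n}(g_n)-v_{g_n}(B_n)<\frac1{n+1}.\tag{16}$$

By (11), the last difference is a weighted sum of the corresponding nonnegative differences for the components. The weight bounds of Step 1 imply

$$\mu_X^{\sigma_n}(g_n)-v_{g_n}(X)\to0\quad\text{for every }X\in\{M,N_1,N_2,\dots\}.\tag{17}$$

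**Step 4: compactness.** If $N_j=\langle\omega_b\rangle$ and $n\ge j$, then (11) and (16) give $\rho\kappa_j\,\omega_b(g_n)<1$. Hence $g_n(1/b)$ and $g_n(b)$ are bounded in $n$. Since the $g_n$ are convex and nonnegative, they are uniformly bounded on each $[1/b,b]$.

A pointwise bounded sequence of convex functions on an open interval has a locally uniformly convergent subsequence [21, Theorem 10.9]. From any given subsequence we may therefore extract one with $g_n\to f\in\mathcal F$. We work along it from now on. Since $\nu(f)=1$, we have $f\neq0$, so $f$ is not affine.

**Step 5: identifying the limit.** Fix $X$ as in (17), and let

$$G(P):=\sum_\tau q_X(\tau)\,f\big(P(\tau)/q_X(\tau)\big).$$

This is a continuous map from $\mathcal K_X$ to $[0,\infty]$.

If $l_n>0$ and $l_n\to l\ge0$, then $\liminf g_n(l_n)\ge f(l)$. For $l>0$, this follows from locally uniform convergence. For $l=0$, use $g_n(l_n)\ge g_n(\delta)$ for $l_n\le\delta\le1$, and then let $\delta\searrow0$.

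Let $P$ be any limit point of $p_X^{\sigma_n}$. The preceding observation and (17) give

$$G(P)\le\limsup_nv_{g_n}(X)\le v_f(X).\tag{18}$$

The second inequality holds because $v_{g_n}(X)\le\mu_X^\pi(g_n)\to\mu_X^\pi(f)$ for each fixed policy $\pi$.

The point $P$ is a limit of distributions induced by Markov policies, and $G$ is continuous. Thus (18) shows that Markov policies suffice for $D_f$ on $X$. This applies to every test problem. By Lemma 3, $f=af_{1+\eta}$ for some $a>0$ and $\eta\in\mathbb R$. The affine term vanishes because $f\in\mathcal F$.

By Theorem 1, $G(p_X^{\pi^\eta})=v_f(X)$. Suppose that $P\ne p_X^{\pi^\eta}$. Their midpoint is a strictly positive element of $\mathcal K_X$, so it is induced by a policy. By (18) and the strict convexity of $f$, its value is below $v_f(X)$, which is impossible. Hence $p_X^{\pi^\eta}$ is the only limit point, and (14) follows.

Finally, $p_M^{\pi^\eta}$ is strictly positive, so (14) and (17) give $v_{g_n}(M)\to v_f(M)$. Passing to the limit in $\rho\,v_{g_n}(M)\le v_{g_n}(B_n)<1=\nu(f)$ proves (15). ∎

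## F Proof of Theorem 4

Since $\pi^\eta$ is Markov, (b) implies (a). Assume (a), and suppose that (b) fails for a problem $M$. Write $\mu^\eta:=\mu_M^{\pi^\eta}$ and choose $d$ with

$$v_D(M)<d<\inf_{\eta\in\mathbb R}D(\mu^\eta).\tag{19}$$

The second term of $\mathcal Q_t$ in (2) lies between $\min V_{t+1}$ and $\max V_{t+1}$. By backward induction, $V_t$ and $\mathcal Q_t$ are bounded uniformly in $\eta$. By (1), there is $b>1$ such that every $\mu^\eta$ is supported in $J:=[1/b,b]$.

Put $\nu:=\omega_{2b}$ and $\gamma:=\frac1{1+b}-\frac1{1+2b}>0$. From $\mu^\eta\preceq\omega_b$ and (9), for every $\eta$,

$$C_{\mu^\eta}(k)\le C_\nu(k)-\gamma\quad(k\in J),\qquad C_{\mu^\eta}(k)=(1-k)_+\quad(k\notin J).\tag{20}$$

Hence $\mu^\eta\preceq\nu$, and $D(\nu)>d$.

By (D2), there is $s\in(0,1)$ such that $M':=(1-s)M\oplus s\langle\nu\rangle$ satisfies $v_D(M')<d$. Choose $\rho\in(0,1)$ with $\rho s\gamma>1-\rho$, and apply Lemma 8 to $M'$, $\nu$, $d$ and $\rho$. By (a), there are Markov policies $\sigma_n$ such that $\mu_n:=\mu_{A_n}^{\sigma_n}$ satisfies $D(\mu_n)<d$.

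Restricting (14) from $M'$ to $M$ gives $p_M^{\sigma_n}\to p_M^{\pi^\eta}$ along a subsequence, for some $\eta$. Along this subsequence,

$$\varepsilon_n:=\sup_k\big|C_{\mu_M^{\sigma_n}}(k)-C_{\mu^\eta}(k)\big|\le\big\|p_M^{\sigma_n}-p_M^{\pi^\eta}\big\|_1\to0.$$

The problem $A_n$ consists of $M$, two copies of $\langle\nu\rangle$ with total weight at least $\rho s$, and the problems $N_j$ with total weight at most $1-\rho$. Each copy of $\langle\nu\rangle$ has a ratio law $\succeq\nu$. By (8), (11) and (20),

$$C_{\mu_n}(k)-C_{\mu^\eta}(k)\ge-\varepsilon_n+\rho s\gamma-(1-\rho),\qquad k\in J.$$

The right-hand side is positive for large $n$ in the subsequence. For $k\notin J$, the left-hand side is nonnegative by (8) and (20). Therefore $\mu^\eta\preceq\mu_n$, and $D(\mu^\eta)\le D(\mu_n)<d$. This contradicts (19). ∎

## G Proof of Theorem 5

Theorem 1 shows that (c) implies (b), with $\eta=\alpha-1$. Since $\pi^\eta$ does not depend on the initial distribution, (b) implies (a).

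Assume (a). If $D$ is constant, then (c) holds, so suppose it is not. For ratio laws with $D(\mu)<D(\nu)$ and for $\rho\in(0,1)$, put

$$S(\mu,\nu,\rho):=\{\alpha\in\mathbb R:\ \rho\,\mu(f_\alpha)\le\nu(f_\alpha)\}.$$

These sets are closed because $f_\alpha(l)$ is continuous in $\alpha$. We show that they have a common point.

**Step 1: finite intersections are nonempty.** Take finitely many such triples $(\mu_i,\nu_i,\rho_i)$ and levels $D(\mu_i)<d_i<D(\nu_i)$. Apply Lemma 8 with $M=\langle\mu_i\rangle$ to obtain mixtures $A_n^{(i)}$.

For fixed $n$, form the disjoint union of all $\langle\mu_i\rangle$, all $\langle\nu_i\rangle$, and one copy each of $N_1,\dots,N_n$. Each $A_n^{(i)}$ arises from this single model by a choice of initial distribution. By (a), one Markov policy $\sigma_n$ has value below $d_i$ on $A_n^{(i)}$ for every $i$.

Apply Lemma 8(ii) for each $i$ in turn, passing to nested subsequences. By (15), this gives numbers $\eta_i$ with $1+\eta_i\in S(\mu_i,\nu_i,\rho_i)$. For a fixed test problem $N$, the same sequence $p_N^{\sigma_n}$ converges to $p_N^{\pi^{\eta_i}}$ for every $i$. By the strict monotonicity in (6), all $\eta_i$ are equal.

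**Step 2: one of the sets is compact.** Take $\mu,\nu$ with $D(\mu)<D(\nu)$, and $b$ such that both are supported in $(1/b,b)$. By (D2), there is $\kappa\in(0,1)$ such that

$$\mu':=(1-\kappa)\mu+\kappa\,\omega_b\quad\text{satisfies}\quad D(\mu')<D(\nu).\tag{21}$$

As $|\alpha|\to\infty$,

$$\alpha(\alpha-1)\,\mu'(f_\alpha)\ge\frac{\kappa\,b^{|\alpha|}}{1+b}-1,\qquad\alpha(\alpha-1)\,\nu(f_\alpha)=o(b^{|\alpha|}).$$

Thus $S(\mu',\nu,1/2)$ is bounded.

**Step 3: conclusion.** By Steps 1 and 2, some $\alpha$ belongs to all the sets. Letting $\rho\nearrow1$ gives

$$D(\mu)<D(\nu)\ \Rightarrow\ \mu(f_\alpha)\le\nu(f_\alpha).\tag{22}$$

The conclusion is in fact strict. Given $D(\mu)<D(\nu)$, construct $\mu'$ as in (21). The strict convexity of $f_\alpha$ gives $\mu(f_\alpha)<\omega_b(f_\alpha)$. Applying (22) to $(\mu',\nu)$ then yields $\mu(f_\alpha)<\mu'(f_\alpha)\le\nu(f_\alpha)$.

By contraposition, $\nu(f_\alpha)\le\mu(f_\alpha)$ implies $D(\nu)\le D(\mu)$. Hence $D$ is a nondecreasing function of $D_{f_\alpha}$, and therefore of $R_\alpha$. ∎

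## H Proof of Proposition 6

Let $H_\beta(P,Q):=\sum P^\beta Q^{1-\beta}$. For $\beta\in[0,1]$, this quantity lies in $(0,1]$, does not decrease under stochastic matrices, and is affine in the ratio law. It is also continuous and convex in $\beta$. Properties (D1) and (D2) for $\mathrm{Ch}$ follow.

Fix a problem and put $P_\beta:=p^{\pi^{\beta-1}}$, which is continuous in $\beta$. The continuous function

$$\ell(\beta):=\sum P_\beta^{\,\beta}\,q^{1-\beta}\log(P_\beta/q)$$

satisfies $\ell(0)=-\mathrm{KL}(q\|P_0)\le0\le\mathrm{KL}(P_1\|q)=\ell(1)$. So it vanishes at some $\alpha\in[0,1]$.

The number $\ell(\alpha)$ is the derivative of the convex function $\beta\mapsto H_\beta(P_\alpha,q)$ at $\alpha$. Hence $\alpha$ minimizes this function. Moreover, $P_\alpha$ maximizes $H_\alpha(p^\pi,q)$ over all policies. This follows from Theorem 1 if $0<\alpha<1$, and from $H_0=H_1=1$ otherwise. Thus, for every policy,

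$$\min_\beta H_\beta(p^\pi,q)\le H_\alpha(p^\pi,q)\le H_\alpha(P_\alpha,q)=\min_\beta H_\beta(P_\alpha,q).$$

This proves that $\pi^{\alpha-1}$ is optimal.

For the last claim, take $P=(1/2,1/2)$ and $Q=(1/5,4/5)$. Let $\mu$ and $\mu'$ be the ratio laws of $(P,Q)$ and $(Q,P)$. By symmetry, $\mathrm{Ch}(\mu)=\mathrm{Ch}(\mu')$. The derivative of $H_\beta:=H_\beta(P,Q)$ at $\beta=1/2$ is $10^{-1/2}\log(125/128)\ne0$. Hence

$$\min_\beta\frac{H_\beta+H_{1-\beta}}2=H_{1/2}>\min_\beta H_\beta,$$

that is, $\mathrm{Ch}\big((\mu+\mu')/2\big)<\min\{\mathrm{Ch}(\mu),\mathrm{Ch}(\mu')\}$. Every $D_{f_\alpha}$ is affine in the ratio law, so no nondecreasing function of it can satisfy this inequality. ∎
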